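# Asymptotically One Number per Parameter: Global Controllability of Deep Generic Transformers with Low-Rank Linear Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation can be viewed as the control of a frozen network. This paper determines, to leading order, how much data such a control can steer exactly. We consider a pre-normalization transformer of width $d\ge16$ and depth $T$, with a rank-$r$ affine controller parallel to each feed-forward layer and one trainable scalar shift after each attention layer. The frozen feed-forward layers satisfy a nondegeneracy condition and have generic output matrices, and the size of the controls is unrestricted. We prove that any $n$ tokens that are distinct after the first attention layer can be steered exactly to arbitrary targets in $\mathbb R^k$, $k<d$, or to arbitrary distinct targets in $\mathbb R^d$, provided that

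$$T\ge\Big(1+C\sqrt{r/d}\Big)\frac{nk}{2rd}+Cd^2 .$$

Even local controllability requires $T\ge nk/(2rd+1)$. The leading constant is therefore sharp as $r/d\to0$ and $T/d^2\to\infty$. For generic states and targets with $k=d$, it is already sharp when $r\ll d\ll n$. In these regimes, no locally Lipschitz controller with as many parameters, including nonlinear and cross-patch controllers, has a larger capacity to leading order.

## 1. Introduction

A pre-trained transformer is usually adapted by freezing its weights and training a small number of new parameters. LoRA (Hu et al., 2021) adds low-rank matrices to the weights. AdaptFormer (Chen et al., 2022) places a low-rank module beside each feed-forward layer.

Zhang et al. (2024) interpreted these modules as controllers of the frozen dynamics. They named two requirements, efficiency and controllability, and asked whether modules this small can steer the network to desired states. In a continuous-depth model, they showed that local controllability holds if the controller spans every direction of the dataset at every time. Linear controllers fail this condition on large datasets, and token-wise controllers fail it when patches repeat. This led them to a nonlinear controller with cross-patch attention.

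The trade-off between the two requirements was left open. It is a question about finite depth, because a control in continuous depth has infinitely many parameters. With $T$ blocks of width $d$, controllers of rank $r$ have about $2rdT$ parameters, so they can prescribe at most about $2rdT$ real numbers. It is not clear that they come close. The same linear map acts on all tokens, the nonlinear layers cannot be changed, and a full-rank Jacobian says nothing about distant targets.

We show that this limit is asymptotically attained. Our contributions are as follows.

1. **Global controllability at the counting limit.** For nondegenerate pre-normalization transformers with generic feed-forward output matrices, low-rank affine controllers and one scalar shift per block fit $(1-o(1))\,2rdT$ real numbers exactly, as $r/d\to0$ and $T/d^2\to\infty$ (Theorem 4.3). This holds for every dataset whose supervised tokens are separated by the first attention layer, and for every output dimension. For generic states and full-dimensional targets, $rT\gg d$ can replace $T\gg d^2$ (Theorem 4.4).
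2. **A way to use both low-rank factors.** We show that a sequence of matrices with increments of rank $\rho$ can satisfy almost $2\rho$ generic vector equations at every step (Lemma 5.1). The usual low-rank update satisfies $\rho$. This lemma supplies the sharp constant.

These are results on exact expressive power. The controls we construct can be very large, and we make no claim about training or finite precision.

## 2. Related Works

**Expressive Power of Adapters** Zeng & Lee (2024) bound the rank that LoRA needs to reproduce a target network. Jang et al. (2024) obtain solutions of rank $O(\sqrt n)$ for $n$ samples in the linearized regime. Steele (2026) studies dimension-counting upper bounds on memorization, and Tan et al. (2026) measure adapter capacity empirically in bits. Chen et al. (2026) study products of low-rank perturbations of diagonal matrices and their use in universal approximation. We give a construction that matches the dimension count on a frozen nonlinear network. It concerns parallel adapters, as in Zhang et al. (2024), and not updates nested inside the weights.

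**Control for Machine Learning** Exact interpolation is known for finitely many fixed vector fields (Cuchiero et al., 2020), for affine-invariant families (Cheng et al., 2023), and for affine fields combined with ReLU (Cai & Duan, 2025). Cai & Tai (2026) characterize the fixed nonlinearities that give uniform approximation under affine control. For transformers, Cheng et al. (2025) derive universality from the ability of attention to distinguish tokens. Marcotte & Bruna (2026) interpolate with two frozen attention blocks at finite depth, but without a bound on that depth. Álvarez-López et al. (2024) obtain depth bounds when the nonlinear layers are trainable.

**Memory Capacity** For fully trainable networks, constructions with the optimal order of parameters go back to Baum (1988); see Yun et al. (2019) and Bubeck et al. (2020) for real labels. The closest result on the constant is due to Madden & Thrampoulidis (2023): smooth two-layer networks fit arbitrary labels on a number of generic inputs equal to about half their parameter count. Madden et al. (2024) treat trainable transformers up to constant factors. Discrete labels obey different laws, since one weight can encode many of them (Kajitsuka & Sato, 2024). We know of no earlier result with leading constant one for global interpolation by adapters.

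Several of our tools are standard. Fitting one slab of points at a time follows Baum (1988) and Bubeck et al. (2020). Assigning roles to channels follows Kidger & Lyons (2020), and computing in occupied channels follows Ben-Or & Cleve (1992). We extract monomials as in Leshno et al. (1993), rescale a fixed nonlinearity by affine maps as in Cai & Duan (2025), and use row-wise tensor products as in Madden & Thrampoulidis (2023).

## 3. A Control Formulation at Finite Depth

### 3.1. Preliminary and Notations

Tokens are column vectors in $\mathbb R^d$, and a map on $\mathbb R^d$ acts on a sequence token by token. The letter $C$ denotes absolute constants, whose value may change from line to line.

Layer normalization and its limit at infinity are

$$\mathrm{LN}(x)=\frac{Px}{\sqrt{|Px|^2/d+\epsilon}},\qquad \overline{\mathrm{LN}}(x)=\frac{\sqrt d\,Px}{|Px|}\quad(Px\neq0).$$

Here $\epsilon>0$, and $P$ is either the centering projection or, for RMS normalization, the identity. Gains and offsets are absorbed into the next layer.

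The feed-forward branch of block $t$ is

$$h_t(x)=W_t\,f_t(\mathrm{LN}(x))+b_t,$$

where the hidden feature map $f_t$ is locally Lipschitz and $W_t$ is the output matrix. We write $\bar f_t=f_t\circ\overline{\mathrm{LN}}$ and $\bar h_t=W_t\bar f_t+b_t$.

**Assumption 3.1.** For each $t$, the function $\bar f_t$ is not even. Moreover, it is analytic near some point $p_t$ at which $\operatorname{rank}D\bar f_t(p_t)\ge d-2$.

For $f_t(y)=\sigma(Vy+b)$ with GELU or SiLU activation and hidden width at least $d$, this holds for almost every $(V,b)$. For ReLU, it holds if at some normalized input no pre-activation vanishes and the active rows of $V$ span $\mathbb R^d$.

We use only two properties of the attention layer $\mathrm{MHSA}_t$. It is locally Lipschitz, and on a constant sequence $(y,\dots,y)$ its output is the same at every position and for every length. Softmax attention has both properties for any weights and any number of heads, with or without causal masks and rotary embeddings.

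### 3.2. Dynamics of the Controlled Transformer

Fix a vector $e$ with $Pe\ne0$. For $t=1,\dots,T$, let

$$X_{t+\frac12}=X_t+\mathrm{MHSA}_t(\mathrm{LN}(X_t))+\tau_te,\tag{1}$$

$$X_{t+1}=X_{t+\frac12}+h_t(X_{t+\frac12})+g_t(X_{t+\frac12}),\tag{2}$$

$$g_t(x)=B_t(A_tx+\beta_t).\tag{3}$$

The controls are $A_t\in\mathbb R^{r\times d}$, $B_t\in\mathbb R^{d\times r}$, $\beta_t\in\mathbb R^r$ and $\tau_t\in\mathbb R$. Everything else is frozen.

This is the placement of Zhang et al. (2024, Eqs. 16–17), with the cross-patch head removed and the biases $\beta_t,\tau_t$ included. The scalar $\tau_t$ amounts to one coordinate of the attention output bias. Our proof needs it.

### 3.3. Datasets and Outputs

A dataset is a finite set of input sequences in which $n$ token positions are *marked*. For classification one marks the class token of each sample. For sequence-to-sequence tasks one marks every token.

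The dataset is *separated* if the marked tokens have pairwise distinct states $x_1,\dots,x_n$ after the first frozen attention layer, that is, in $X_{3/2}$ with $\tau_1=0$. Input patches may repeat.

A fixed readout $H\in\mathbb R^{k\times d}$ of rank $k$ is applied to the marked tokens of $X_{T+1}$. Each control thus produces an output in $(\mathbb R^k)^n$.

## 4. Controllability Analysis

### 4.1. The Depth Needed for Controllability

**Definition 4.1.** The system is *globally controllable* over a dataset if every target $(y_1,\dots,y_n)\in(\mathbb R^k)^n$ is the output of some control. When $k=d$, we require this only for pairwise distinct $y_i$.

Counting dimensions gives a necessary condition, which applies even to local controllability.

**Proposition 4.2.** *If the outputs of (1)–(3) fill a set of positive measure, then $nk\le(2rd+1)T$. For any other controller with $p$ parameters per block that is locally Lipschitz jointly in the state and the parameters, the corresponding condition is $nk\le pT$.*

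Our main result is an asymptotic converse.

**Theorem 4.3.** *Let $d\ge16$ and $1\le r,k\le d$, and suppose Assumption 3.1 holds. There is a proper algebraic subset $\mathcal N$ of the space of output matrices $(W_1,\dots,W_T)$, depending only on $\bar f_1,\dots,\bar f_T$, with the following property. If $(W_t)\notin\mathcal N$ and*

$$T\ \ge\ \Big(1+C\sqrt{r/d}\Big)\frac{nk}{2rd}+Cd^2,\tag{4}$$

*then (1)–(3) is globally controllable over every separated dataset with $n$ marked tokens.*

The set $\mathcal N$ has measure zero. It does not depend on the attention weights, the dataset or the targets. For generic data with $k=d$, the term $Cd^2$ can be avoided.

**Theorem 4.4.** *Suppose Assumption 3.1 holds and $(W_t)\notin\mathcal N$. Let $H=I_d$ and $\eta=r/d+d/n\le1/16$. If*

$$T\ \ge\ \big(1+C\sqrt\eta\,\big)\frac{n}{2r},$$

*then for all states and targets $(x_i,y_i)_{i\le n}$ outside a proper algebraic subset of $\mathbb R^{2nd}$, some control produces exactly the output $(y_1,\dots,y_n)$.*

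*Proof Idea.* After a large shift along $e$, normalization makes all tokens look alike, and both frozen branches become nearly constant. The controller then applies a linear map of its choice, of the form identity plus rank $r$. Removing the shift after an attention layer switches on one feed-forward layer.

We sort the tokens by one coordinate and divide them into batches. A bounded number of blocks exposes one batch to the Jacobian of a frozen layer. This adds $K_sG_sx^{\rm dat}$ to a few channels of the tokens in batch $s$. Here $x^{\rm dat}$ holds most of the coordinates of the token, $K_s$ is frozen, and $G_s$ is the linear map accumulated by the controllers so far.

Fitting the batch amounts to an equation $K_sG_s=Z_s$. Section 5 solves these equations with the smallest increments that dimension counting allows. Polynomial corrections of degree independent of $n$ make the equations generic. All approximations are uniform over a ball of targets, so Brouwer's theorem makes the fit exact. The full proof is in Appendix A. □

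*Remark 4.5.* In the limit $r/d\to0$, $T/d^2\to\infty$, each block prescribes $(2-o(1))r$ complete hidden states, or $(2-o(1))rd$ scalar labels. This includes $r=1$. When $r$ is proportional to $d$, the first term of (4) has the optimal order, but we do not determine its constant.

### 4.2. Insights on Nonlinear Controllers

Consider any locally Lipschitz controller with at most as many parameters as (1)–(3), namely $2rd+r+1$ per block. This covers a ReLU between the two factors and a parameter-free cross-patch head.

**Corollary 4.6.** *Suppose such a controller is locally controllable over a separated dataset at depth $T'$, in the sense that its outputs contain an open set. Then the linear controller is globally controllable over that dataset on every backbone as in Theorem 4.3 of depth*

$$T\ge\big(1+C\sqrt{r/d}\big)T'+Cd^2 .$$

This follows by substituting $nk\le(2rd+r+1)T'$ into (4).

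There is no conflict with Propositions 4.4 and 5.1 of Zhang et al. (2024), which show only that a sufficient condition fails. For deep backbones and small ranks, any substantial advantage of a nonlinear controller must lie outside exact capacity, for example in the size of the controls or in the ease of training.

## 5. Control Design

### 5.1. Why Direct Updates Lose a Factor of Two

Suppose matrices $G_s\in\mathbb R^{q\times q}$ must satisfy

$$K_sG_s=Z_s,\qquad K_s,Z_s\in\mathbb R^{\kappa\times q},\qquad s=1,\dots,S.\tag{5}$$

Correcting $G_{s-1}$ as in Broyden's method (Broyden, 1965) costs rank $\kappa$ at each step. Such an update has about $2\kappa q$ parameters and meets only $\kappa q$ equations.

A control is chosen with the whole dataset in view, so it can look ahead. The construction below chooses each update to be consistent with the next $L$ equations.

### 5.2. Using Both Factors

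For positive integers $L$ and $c$, put

$$q=L^2c,\qquad \rho=Lc,\qquad \kappa=(2L-1)c.\tag{6}$$

Then $\kappa q=\rho(2q-\rho)$, which is exactly the dimension of the set of $q\times q$ matrices of rank $\rho$. For example, with $L=2$ and $c=1$, rank-two updates of a $4\times4$ matrix have twelve degrees of freedom and meet twelve equations per step.

**Lemma 5.1.** *There are finitely many nonzero polynomials in $(K_s,Z_s)_{s\le S}$, each involving at most $2L$ indices $s$, with the following property. Near any point where none of them vanishes, (5) has invertible solutions $G_s$ that depend continuously on the data, and each $G_{s+1}-G_s$ has constant rank at most $\rho$.*

*Proof.* Extend the sequence by $L-1$ auxiliary pairs at each end. Let $E_j$ be obtained by stacking the matrices $[K_s,\,-Z_s]$ for $j\le s<j+L$. It has $2q$ columns and $L\kappa=2q-\rho$ rows. If it has full row rank, its kernel has a basis

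$$N_j=\begin{pmatrix}U_j\\V_j\end{pmatrix},\qquad U_j,V_j\in\mathbb R^{q\times\rho}.$$

Define

$$G_s=[U_{s-L+1},\dots,U_s]\,[V_{s-L+1},\dots,V_s]^{-1},\tag{7}$$

assuming both square matrices are invertible. For each $j$ appearing in (7) we have $K_sU_j=Z_sV_j$, so (5) holds. The matrices $G_s$ and $G_{s+1}$ agree on the columns of $V_{s-L+2},\dots,V_s$, which span a space of dimension $q-\rho$. Their difference therefore has rank at most $\rho$.

We next exhibit data for which all these rank conditions hold. Choose a generic matrix $[N_1,\dots,N_{2L}]\in\mathbb R^{2q\times2q}$ and extend its blocks periodically. It is invertible, and so are the upper and lower halves of any $L$ consecutive blocks. Let $w_1,\dots,w_{2q}$ be the rows of its inverse, also extended periodically. The space

$$\Gamma_s=\operatorname{span}\{w_{s\rho+1},\dots,w_{(s+L)\rho}\}$$

annihilates $N_{s-L+1},\dots,N_s$. Take the rows of $[K_s,-Z_s]$ in $\Gamma_s$. Then $E_jN_j=0$ for every $j$.

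For one fixed $j$ and $0\le i<L$, we may assign to $s=j+i$ the rows

$$w_{j\rho+i\kappa+1},\dots,w_{j\rho+(i+1)\kappa}.$$

They lie in $\Gamma_s$ because $\kappa\ge\rho$ and $(i+1)(2L-1)\le(i+L)L$. The resulting $L\kappa<2q$ rows are independent. Each $E_j$ can thus have full rank, so a generic choice of rows in the spaces $\Gamma_s$ gives all $E_j$ full rank at once. The kernel of $E_j$ is then spanned by $N_j$, and both matrices in (7) are invertible.

At these data, select a nonzero maximal minor of each $E_j$. Wherever it is nonzero, Cramer's rule gives a kernel basis with polynomial entries. Our list of polynomials consists of:

- the selected minors;
- the determinants of the two matrices in (7);
- for each $s$, the numerator of a largest minor of $G_{s+1}-G_s$ that is not identically zero, taking $1$ if there is none.

The last item makes the rank locally constant. Since $G_s$ depends only on the indices $s-L+1,\dots,s+L-1$, each polynomial involves at most $2L$ indices. Finally, fix the auxiliary pairs at values for which all the polynomials remain nonzero. □

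## 6. Conclusion

On deep nondegenerate pre-normalization transformers with generic feed-forward output matrices, low-rank affine controllers and one scalar shift per block prescribe asymptotically one real number per parameter when $r\ll d$. In this regime, local and global controllability need the same depth to leading order, and no locally Lipschitz redesign of the controller can lower it. We have not determined the constant for $r$ proportional to $d$, the best additive term in (4), or the capacity without the shifts $\tau_t$ or under a bound on the controls.

## A. Proofs of the Theorems and Propositions

### A.1. Proof of Proposition 4.2

The map $g_t$ is determined by the $d\times(d+1)$ matrix $B_t[A_t,\beta_t]$, which has rank at most $r$. Such matrices form a finite union of manifolds of dimension at most $r(2d+1-r)\le2rd$. The output is a locally Lipschitz function of these matrices and the $\tau_t$. Its range therefore has Hausdorff dimension at most $(2rd+1)T$. A set of positive measure in $\mathbb R^{nk}$ has dimension $nk$. The second statement follows in the same way. □

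### A.2. The Exceptional Set

The map $h_t$ is bounded and $\bar h_t$ is locally Lipschitz. Uniformly on compact subsets of $\{Px\ne0\}$,

$$h_t(\lambda x)=\bar h_t(x)+O(\lambda^{-2})\qquad(\lambda\to\infty).\tag{8}$$

We make three choices that depend only on the $\bar f_t$.

First, choose $e_t$ with $\bar f_t(e_t)\ne\bar f_t(-e_t)$.

Second, $\bar f_t$ is homogeneous of degree zero and nonconstant near $p_t$. By Euler's identity it is not a polynomial there, so infinitely many of its homogeneous Taylor terms at $p_t$ are nonzero. Choose $u_t$ outside the null set on which one of these terms vanishes. Then $z\mapsto\bar f_t(p_t+zu_t)$ is not a polynomial near $0$. Fix also a nonzero $\nu_t\perp u_t$.

Third, choose a basis of $\mathbb R^d$ such that every $D\bar f_t(p_t)$ is injective on the span of basis vectors $2,\dots,d-1$. A generic basis has this property. We call the coordinates in this basis *channels*.

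For a positive integer $c\le d/16$, let $L=\lfloor\sqrt{d/c}\rfloor-3$ and define $q,\rho,\kappa$ by (6). Then

$$L\ge1,\qquad 1+q+3\kappa\le d<(L+4)^2c.\tag{9}$$

We name the first channels, in order,

$$x^{\rm key}\in\mathbb R,\qquad x^{\rm dat}\in\mathbb R^q,\qquad x^{\rm acc},\ x^{\rm sel},\ x^{\rm out}\in\mathbb R^\kappa .$$

These are the key, the data, the accumulator, the selector and the output. Let $K^{(t)}\in\mathbb R^{\kappa\times q}$ be the block of $D\bar h_t(p_t)$ that maps the data channels to the accumulator channels. By the choice of basis, $W_t\mapsto K^{(t)}$ is a linear surjection.

We impose the following conditions.

- **(G1)** Each $v_t=\bar h_t(e_t)-\bar h_t(-e_t)$ is linearly independent of $e_t$.
- **(G2)** Each $\phi_t(z)=\nu_t\cdot\bar h_t(p_t+zu_t)$ is not a polynomial near $0$.
- **(G3)** For every $c$ and every sequence $t_1<\dots<t_S$, the polynomials of Lemma 5.1 remain nonzero polynomials in $(Z_s)$ after substituting $K_s=K^{(t_s)}$.

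Conditions (G1) and (G2) each exclude a proper linear subspace of matrices $W_t$. Condition (G3) excludes finitely many proper algebraic subsets. We let $\mathcal N$ be the union of all these sets, and assume from now on that $(W_t)\notin\mathcal N$.

### A.3. Reduction to Token-Wise Programs

Let $\omega$ range over a closed ball $\Omega$ with center $\omega_0$. In the end $\omega$ will be the target. A *program* on a window of consecutive blocks is a composition of maps of $\mathbb R^d$ of two kinds:

- an *affine step* $x\mapsto Mx+b$ with $\operatorname{rank}(M-I)\le r$ and coefficients continuous in $\omega$, which occupies one block;
- a *frozen step* $x\mapsto x+h_t(x)$, which occupies blocks $t-1$ and $t$.

A continuous map on an open subset of $\mathbb R^d\times\Omega$ is *realizable* on the window if, on each compact subset, it is a uniform limit of programs. Realizable maps are closed under locally uniform limits and under composition on adjacent windows. Windows can be padded with identity steps. We say that a map *costs* $J$ if it is realizable on every window of at least $J$ blocks.

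We will shrink $\Omega$ finitely many times. Its radius will never depend on a parameter that tends to a limit.

**Lemma A.1.** *Let $\Phi_\omega$ be a program on blocks $1,\dots,T-1$, and let $\delta>0$. There are controls depending on $\omega$ such that the final states of the marked tokens are continuous in $\omega$ and within $\delta$ of $\Phi_\omega(x_i)$ on $\Omega$.*

*Proof.* Let $R\to\infty$. We arrange that every token, marked or not, equals its value under the program, plus an offset $\theta$ common to all tokens, plus $o(1)$.

Call the tokens *parked* if $\theta-Re$ does not depend on $R$. The normalizations of parked tokens all tend to $\overline{\mathrm{LN}}(e)$. Attention then adds a constant $\bar a_t$ and the feed-forward branch adds $\bar h_t(e)$, both up to $o(1)$. We absorb these constants into $\theta$.

Take $\tau_1=R$, which parks the tokens. Take $\tau_t=0$ for $t>1$ unless stated otherwise.

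For an affine step in block $t$, let $\theta$ be the offset at the input of (2). Set $g_t(y)=(M-I)(y-\theta)$, which has the form (3). The token $x+\theta$ becomes

$$(Mx+b)+\big(\theta+\bar h_t(e)-b\big)+o(1),$$

so the tokens remain parked.

For a frozen step, note that (3) includes every constant map. Choose a constant $g_{t-1}$ that makes the offset $Re-\bar a_t$, and set $\tau_t=-R$. Attention in block $t$ still sees parked tokens, while $h_t$ sees tokens with zero offset. The control $g_t\equiv Re$ parks them again.

In block $T$, a constant control removes the offset.

The errors propagate through the maps $M$ and $\mathrm{id}+h_t$, which do not depend on $R$. All program trajectories are bounded uniformly on $\Omega$, so the errors tend to zero uniformly. Each affine map $g_t$ is continuous in $\omega$, and hence so are the final states. □

### A.4. Elementary Operations

**Lemma A.2.** *Let $M(\omega)$ be continuous and invertible. If $M-I$ has constant rank $j\ge1$, then, after shrinking $\Omega$, the map $x\mapsto Mx+b$ costs $\lceil j/r\rceil$. Without the rank assumption it costs $2\lceil d/r\rceil$. No shrinking is needed if $M$ is constant.*

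*Proof.* We use the rank reduction of Wedderburn (1934). Put $N=M-I$, and choose vectors $x,y$ such that $y^\top Nx$ and $y^\top NMx$ are nonzero at $\omega_0$. The rank-one matrix

$$N_1=\frac{Nx\,y^\top N}{y^\top Nx}$$

is continuous near $\omega_0$. Moreover,

$$\det(I+N_1)=\frac{y^\top NMx}{y^\top Nx}\neq0 .$$

The difference $N-N_1$ vanishes on $\ker N$ and on $x$, so it has rank $j-1$. The same is true of

$$M(I+N_1)^{-1}-I=(N-N_1)(I+N_1)^{-1}.$$

By induction, $M$ is a product of $j$ continuous rank-one perturbations of $I$. Group them $r$ at a time.

For general $M$, write $M=(\alpha M)(\alpha^{-1}I)$, where $\alpha\neq0$ is chosen so that $\alpha M(\omega_0)-I$ is invertible. □

**Lemma A.3.** *Let $\ell$ be a nonzero linear functional. The following maps, which do not depend on $\omega$, are realizable at the stated costs.*

*(a) For $a\in\ker\ell$ and $\beta\in\mathbb R$, the map $x\mapsto x+a\,\mathbf 1[\ell(x)>\beta]$ on $\{\ell\ne\beta\}$ costs $C$.*

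*(b) For a polynomial $m:\mathbb R\to\ker\ell$ of degree at most $J$, the map $x\mapsto x+m(\ell(x))$ costs $C(J+d/r)$.*

*Proof.* Any independent pair of vectors can be sent to any other by an invertible $M$ with $\operatorname{rank}(M-I)\le4$: act on the span of the four vectors and fix a complement.

(a) Assume $a\ne0$. Choose $u'$ with $\ell(u')=1$. By (G1), there is such an $M$ with $Mu'=e_t$ and $Ma=v_t$. Put

$$F(x)=M\big(x+\lambda(\ell(x)-\beta)u'\big).$$

By Lemma A.2, $F^{-1}\circ(\mathrm{id}+h_t)\circ F$ has bounded cost. As $\lambda\to\infty$, the inverse of the linear part of $F$ tends to $\Pi M^{-1}$, where $\Pi x=x-\ell(x)u'$. By (8), the conjugated map tends to

$$x\mapsto x+\Pi M^{-1}\bar h_t(\pm e_t),$$

where the sign is that of $\ell(x)-\beta$. The two displacements differ by $\Pi M^{-1}v_t=a$. A translation finishes the proof.

(b) We first construct the map

$$x\mapsto x+a\,\phi_t(\beta+\alpha\ell(x)),\qquad 0\neq a\in\ker\ell,\quad\alpha\ne0,\tag{10}$$

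on the region where the argument of $\phi_t$ is close to $0$.

Choose $u'$ with $\alpha\ell(u')=1$ and $v$ with $\nu_t\cdot v=1$. Choose $M$ as above with $Mu'=u_t$ and $Ma=v$. The functional $\ell'(x)=\nu_t\cdot Mx$ satisfies $\ell'(u')=0$ and $\ell'(a)=1$. Let $\Sigma_\mu$ multiply $u'$ by $\mu$, multiply $a$ by $1/\mu$, and fix $\ker\ell\cap\ker\ell'$. Put

$$F(x)=\mu^2(p_t+\beta u_t)+M\Sigma_\mu(\mu x).$$

As $\mu\to\infty$,

$$F(x)/\mu^2\to p_t+(\beta+\alpha\ell(x))u_t,$$

and the inverse of the linear part of $F$ tends to $a\nu_t^\top$. By (8), $F^{-1}\circ(\mathrm{id}+h_t)\circ F$ tends to (10).

The map $F$ is the dilation by $\mu$ followed by an affine map of bounded cost. In a composition of $J+1$ such conjugates with the same $\mu$, the inner dilations cancel. Hence $J+1$ maps of the form (10), at predetermined blocks $t_0<\dots<t_J$, need $C(J+d/r)$ blocks in total. They all preserve $\ell$, so their displacements add.

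By (G2), we can choose small $\beta_j$ at which $\phi_{t_j}$ and its first $J$ derivatives are nonzero. As $\alpha\neq0$ varies, the degree-$J$ Taylor polynomials of $z\mapsto\phi_{t_j}(\beta_j+\alpha z)$ span all polynomials of degree at most $J$, by the Vandermonde determinant. We can therefore choose $\alpha_0,\dots,\alpha_J$ successively so that the $J+1$ Taylor polynomials form a basis. This gives coefficients $\gamma_{ij}$ with

$$z^i=\sum_{j=0}^J\gamma_{ij}\,\phi_{t_j}(\beta_j+\alpha_jz)+O(z^{J+1}),\qquad 0\le i\le J.$$

Write $m(z)=\sum_im_iz^i$. Substitute $z=\delta\ell(x)$, and use (10) with the vectors $a_j=\sum_i\delta^{-i}\gamma_{ij}m_i$. If $a_j=0$, use the identity instead. The total displacement is $m(\ell(x))+O(\delta)$ on compact sets. Let $\delta\to0$. □

### A.5. A Different Linear Map for Each Batch

From now on $c$ is a multiple of $r$, so that $\rho/r$ is an integer.

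**Lemma A.4.** *Fix $S$ and a window of at least $S(\rho/r+C)+Cd/r$ blocks. There are finitely many nonzero polynomials in $(Z_1,\dots,Z_S)$, each involving at most $2L$ indices, with the following property. Let $I_1,\dots,I_S$ be disjoint bounded open intervals. Let $Z_s(\omega)$ be continuous, with none of the polynomials vanishing at $\omega_0$. After shrinking $\Omega$, the map*

$$x^{\rm acc}\leftarrow x^{\rm acc}+Z_s(\omega)\,x^{\rm dat}\qquad\text{for }x^{\rm key}\in I_s,\tag{11}$$

*which leaves the other channels unchanged, is realizable on the window.*

*Proof.* **One batch.** Let $F_\lambda$ multiply the data channels by $\lambda^2$, the accumulator channels by $\lambda^{-1}$, and all other channels by $\lambda$. Let $\pi$ set the key to zero, and let $\iota:\mathbb R^q\to\mathbb R^d$ be the inclusion of the data channels. Choose $e'$ with zero key and $Pe'\ne0$.

For an interval $I$, let $\Psi_\lambda$ perform the following operations on a token $y$.

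1. Add $\lambda^5e'$ if $y^{\rm key}\notin\lambda I$.
2. Replace $y$ by $y+h_t(\lambda^3p_t+y)$.
3. Subtract $\lambda^5e'+\pi\bar h_t(e')$ if $y^{\rm key}\notin\lambda I$, and subtract $\pi\bar h_t(p_t)$ otherwise.

Operations 1 and 3 each consist of a translation and two maps from Lemma A.3(a). Operation 2 is a frozen step conjugated by a translation. Thus $\Psi_\lambda$ is realizable on $C$ blocks, with $t$ at a predetermined position among them.

Take $y=F_\lambda x$, where $x$ lies in a compact set whose keys avoid the endpoints of $I$. Since $h_t$ is bounded, operation 2 changes the key by $O(1)$. The tests in operations 1 and 3 therefore agree for large $\lambda$.

If $x^{\rm key}\notin I$, the argument of $h_t$ is $\lambda^5(e'+O(\lambda^{-2}))$. By (8), its value is $\bar h_t(e')+O(\lambda^{-2})$.

If $x^{\rm key}\in I$, the argument is $\lambda^3(p_t+\lambda^{-1}\iota x^{\rm dat}+O(\lambda^{-2}))$, and the value is

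$$\bar h_t(p_t)+\lambda^{-1}D\bar h_t(p_t)\,\iota x^{\rm dat}+O(\lambda^{-2}).$$

Operation 3 removes the constant terms in every channel except the key. Applying $F_\lambda^{-1}$ multiplies the accumulator displacement by $\lambda$, and makes every other displacement $O(1/\lambda)$. Hence $F_\lambda^{-1}\Psi_\lambda F_\lambda$ converges locally uniformly to

$$x^{\rm acc}\leftarrow x^{\rm acc}+\mathbf 1[x^{\rm key}\in I]\,K^{(t)}x^{\rm dat}.\tag{12}$$

**All batches.** Place one such map $\Psi_{\lambda,s}$ in the window for each $I_s$. Leave $\rho/r$ blocks between consecutive maps and $Cd/r$ blocks at each end. This fixes the blocks $t_1<\dots<t_S$ used in operation 2.

Apply Lemma 5.1 with $K_s=K^{(t_s)}$. By (G3), its polynomials are nonzero in $(Z_s)$, and these are the polynomials of the statement. We obtain invertible matrices $G_s(\omega)$. Let them act on the data channels and fix the others. They then commute with $F_\lambda$.

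By Lemma A.2, the composition

$$F_\lambda^{-1}G_S^{-1}\,\Psi_{\lambda,S}\,(G_SG_{S-1}^{-1})\,\Psi_{\lambda,S-1}\cdots(G_2G_1^{-1})\,\Psi_{\lambda,1}\,G_1F_\lambda$$

is realizable on the window. Only the factors built from the $G_s$ depend on $\omega$, and they do not depend on $\lambda$. So one ball $\Omega$ works for all $\lambda$.

This composition is the product of the maps $G_s^{-1}(F_\lambda^{-1}\Psi_{\lambda,s}F_\lambda)G_s$. By (12) and $K_sG_s=Z_s$, it converges to (11). □

### A.6. Writing Arbitrary Values

**Lemma A.5.** *Let $\xi_1(\omega),\dots,\xi_n(\omega)$ be continuous tokens with distinct keys at $\omega_0$. After shrinking $\Omega$, each of the following changes is effected by a realizable map on any window of at least the stated length.*

*(a) Add arbitrary continuous vectors $\Delta_i(\omega)\in\mathbb R^\kappa$ to $\xi_i^{\rm acc}$, and change nothing else. The length is*

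$$\frac nq\Big(\frac\rho r+C\Big)+C\frac dr+CLq .$$

*(b) For $k_0\le\kappa$, add arbitrary continuous vectors $\Delta_i(\omega)\in\mathbb R^{k_0}$ to the first $k_0$ output channels, and change nothing else except the accumulator. For $c=r$, the length is*

$$\frac{nk_0}{\kappa q}\Big(\frac\rho r+C\Big)+Cd^2 .$$

*Proof.* In each part we divide the window among the operations in advance. The polynomials of Lemma A.4 are therefore fixed before any coefficients are chosen.

(a) Sort the tokens by key and divide them into batches of $q$. Complete the last batch with fictitious tokens that have larger, distinct keys. Choose disjoint intervals $I_s$ that contain the keys of the batches for all $\omega$ near $\omega_0$.

Let $m:\mathbb R\to\mathbb R^q$ and $m':\mathbb R\to\mathbb R^\kappa$ be polynomials of degree less than $2Lq$. For batch $s$, let $D_s\in\mathbb R^{q\times q}$ and $Y_s\in\mathbb R^{\kappa\times q}$ have the columns

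$$\xi_i^{\rm dat}+m(\xi_i^{\rm key})\qquad\text{and}\qquad\Delta_i-m'(\xi_i^{\rm key}),$$

respectively. Put $Z_s=Y_sD_s^{-1}$.

We need each $\det D_s$, and each polynomial of Lemma A.4, to be nonzero at $\omega_0$. After clearing denominators, each requirement is the nonvanishing of a nonzero polynomial in the entries of $(D_s,Y_s)$ for at most $2L$ batches. Those batches contain at most $2Lq$ tokens, all with distinct keys. By Lagrange interpolation, $m$ and $m'$ can give these entries any values. Each requirement is thus the nonvanishing of a nonzero polynomial in the coefficients of $(m,m')$. There are finitely many requirements, so one choice of $(m,m')$ meets all of them. Fix that choice.

Now perform four operations:

1. add $m(x^{\rm key})$ to the data;
2. apply (11);
3. subtract $m(x^{\rm key})$ from the data;
4. add $m'(x^{\rm key})$ to the accumulator.

This makes the required change. Lemmas A.3(b) and A.4 give the length.

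(b) Use batches of $\kappa q$ tokens, completed in the same way. Add polynomial functions of the key, of degree less than $2L\kappa q$, to the data and the selector. Call the resulting values $\tilde\xi_i^{\rm dat}$ and $\tilde\xi_i^{\rm sel}$. Let $m'_1,\dots,m'_{k_0}$ be scalar polynomials with the same degree bound. For each $j\le k_0$ and each batch $s$, consider the equations

$$(\tilde\xi_i^{\rm sel})^\top Z_s^{(j)}\,\tilde\xi_i^{\rm dat}=\Delta_{ij}-m'_j(\xi_i^{\rm key})\qquad(i\text{ in batch }s).\tag{13}$$

This is a square linear system in $Z_s^{(j)}$, with rows $\tilde\xi_i^{\rm sel}\otimes\tilde\xi_i^{\rm dat}$. Its determinant is a nonzero polynomial in these vectors, as one sees by taking all pairs of basis vectors. When the determinant is nonzero, the solution takes every value as the right-hand side varies. The interpolation argument of (a) therefore applies. It gives one choice of polynomials for which all systems (13) are nonsingular and their solutions satisfy the hypothesis of Lemma A.4.

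For each $j$, perform three operations:

1. subtract $\langle x^{\rm sel},x^{\rm acc}\rangle$ from output channel $j$;
2. apply (11) with the matrices $Z_s^{(j)}$;
3. add $\langle x^{\rm sel},x^{\rm acc}\rangle$ to output channel $j$.

The net change in that channel is the left-hand side of (13). At the end, add the polynomials $m'_j$ to the outputs and restore the data and the selector.

It remains to count blocks when $c=r$. The polynomial corrections cost $C(L\kappa q+d/r)\le Cd^2$. By the identity $4ab=(a+b)^2-(a-b)^2$, each inner product needs $2\kappa$ quadratic maps from Lemma A.3(b). All inner products together therefore cost at most $C\kappa^2d/r\le Cd^2$. The $k_0$ uses of Lemma A.4 give the main term, plus at most $Cd^2$ further blocks. □

Conjugating by a permutation of the channels costs $Cd/r$. Lemma A.5 therefore holds for any assignment of roles to the channels.

In both parts, the leading cost per real number written is

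$$\frac{\rho/r+C}{\kappa q}=\frac1{2rd}\cdot\frac{2L}{2L-1}\cdot\frac dq\cdot\Big(1+\frac{Cr}{Lc}\Big)\le\frac{1+C\sqrt{c/d}}{2rd}.\tag{14}$$

Indeed, by (9) and $c\ge r$, each of the last three factors is $1+O(1/L)$, and $1/L\le5\sqrt{c/d}$.

### A.7. Proof of Theorem 4.3

If $r>d/16$, use controls of rank $\lfloor d/16\rfloor$ and enlarge $C$. We may thus assume $r\le d/16$, and we take $c=r$.

Let $\omega_0=(y_1,\dots,y_n)$ be the target. We first construct a realizable family of maps whose output on the marked tokens is exactly $\omega$, for all $\omega$ in a ball about $\omega_0$.

**The case $k<d$.** An initial invertible linear map makes the keys of $x_1,\dots,x_n$ distinct. A final invertible linear map makes $H$ read channels $2,\dots,k+1$. Both cost $Cd/r$.

Write $k=j\kappa+k_0$ with $0\le k_0<\kappa$. First set $k_0$ of the channels read by $H$, using Lemma A.5(b). Then set the other $j\kappa$ channels in $j$ groups, using Lemma A.5(a). Each time, $\Delta_i$ is the desired value minus the current value. The key is never changed, and no later operation alters a channel that has already been set.

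Exactly $nk$ numbers are written. The additional cost of the $j$ uses of part (a) is at most

$$C\,\frac d\kappa\Big(\frac dr+Lq\Big)\le Cd^2 .$$

By (14), the whole construction fits into $T-1$ blocks under condition (4).

**The case $k=d$.** Make the keys distinct as before. The targets are distinct, so we can choose the final linear map such that the required values of channel 2 are distinct at $\omega_0$.

Set channels $2,\dots,d$ by $\lceil(d-1)/\kappa\rceil$ uses of Lemma A.5(a), allowing the groups to overlap. Then take channel 2 as the key, and use the lemma once more on a group containing channel 1. At most $n(d+2\kappa)$ numbers are written, and $\kappa/d\le2\sqrt{c/d}$. The same bound follows.

**Exactness.** Let $\varepsilon$ be the radius of the final ball $\Omega$. Approximate the realizable family by a program, and then apply Lemma A.1. We obtain actual controls whose output $\Theta(\omega)$ is continuous and satisfies

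$$|\Theta(\omega)-\omega|\le\varepsilon\qquad(\omega\in\Omega).$$

The map $\omega\mapsto\omega_0+\omega-\Theta(\omega)$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Theta(\omega)=\omega_0$. □

### A.8. Proof of Theorem 4.4

Take $c=r\lceil d^2/(nr)\rceil$. Then $d^2/n\le c\le\eta d\le d/16$.

Outside a proper algebraic set, the $x_i$ have distinct values in channel 1 and the $y_i$ have distinct values in channel 2. We follow the case $k=d$ above, without the initial and final linear maps. Each channel receives its target value in the last group that contains it. In any earlier group it receives new auxiliary values. We also treat all entries of the fictitious tokens as auxiliary.

We claim that we can take $m=m'=0$ in every use of Lemma A.5(a). In one such use, the data entries and the new accumulator entries are distinct variables among the states, the targets and the auxiliary values. They are also distinct from the old accumulator entries. The matrices $(D_s,Y_s)$ can therefore take any values. For each division of the tokens into batches, every requirement in that proof is thus the nonvanishing of a nonzero polynomial in these variables.

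There are finitely many divisions. Fix the auxiliary values so that all these polynomials remain nonzero in $(x_i,y_i)_{i\le n}$. The keys of the fictitious tokens do not enter them and can be chosen afterwards. The zero sets of the polynomials form a proper algebraic set, outside which the claim holds.

Without $m$ and $m'$, the term $CLq$ disappears from Lemma A.5(a). There are at most $d/\kappa+2\le CL$ groups. By (14), the total number of blocks is at most

$$\big(1+C\sqrt{c/d}\big)\frac n{2r}+C\frac{Ld}r .$$

Since $L\le\sqrt{d/c}$ and $d/n\le c/d$, the last term is at most $C\sqrt{c/d}\,(n/r)$. Also $c/d\le\eta$. The exactness argument of Section A.7 completes the proof. □
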